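# A SHORT PROOF OF THE STABILITY OF THE ELLIPSOID METHOD FOR CONVEX NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbf R^n\to\mathbf R$, $n\ge2$, be convex, and let it be Lipschitz on a known ball which contains a minimum point. Sonnevend showed that a stabilized ellipsoid method finds $\min f$ within $\varepsilon$ when the errors of the subgradients and of the arithmetic are of order $\varepsilon^{10}n^{-4}$. We give a short, self-contained proof, in which errors of order $\varepsilon^4n^{-4}$ are allowed. The spectral construction which keeps his ellipsoids bounded is replaced by two matrix multiplications. Until an $\varepsilon$-optimal point is found, the semiaxes stay below 25 times the initial radius, and the bound on the number of evaluations grows by a factor less than $4/3$.

## 1. Introduction

In the ellipsoid method of Yudin–Nemirovskii [6] and Shor [9] the volumes of the ellipsoids decrease, but their diameters may grow exponentially. The textbook analysis of rounding [4, Ch. 3] accepts this growth and uses a number of digits proportional to the number of steps; see also Khachiyan [5].

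Sonnevend [10] proved that accuracy polynomial in $\varepsilon$ and $1/n$ is enough. Let $R$ be the radius of the initial ball and $L$ the Lipschitz constant. His main result has two parts.

* **External stabilization** [10, Theorem 2]. Suppose that all semiaxes stay below $bR$ ("Condition B"). Then a slightly inflated method reaches a small prescribed error $\varepsilon$ in $\lfloor 2n(n+1)\ln(2LR/\varepsilon)\rfloor+1$ steps, provided that the errors are at most $k(L,R)\,\varepsilon^{10}b^{-18}n^{-4}$.
* **Internal stabilization** [10, Sections 3, 4]. For $n\ge6$, additional steps enforce Condition B with $b=500$. The number of evaluations is then multiplied by $3.105$.

We prove both parts, for all $n\ge2$ and with better constants. Theorem 1 concerns the very recursion of [10], and Theorem 2 uses a different stabilization step. The accelerations in [10, Section 5] are a separate subject and are not treated.

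Two things shorten the proof. First, we follow a small ball of $\varepsilon$-optimal points. As long as the method has not succeeded, this ball lies in the current ellipsoid. That one inclusion bounds the eigenvalues, the denominators and the volume from below. Second, for $R=1$ we shorten all long axes at once by the linear map $I-A/(2b^2)$, where $A$ is the matrix of the ellipsoid (Lemma 4). This removes the spectral projectors of [10], the matrix sign iteration which computes them, its preconditioning, and the error analysis of all three.

Several ingredients are known. Lemma 1 is classical, and the small ball comes from the usual convergence proof [6], [2]. Lemma 2 is a version of the inflation argument in [4] and [10]. Intersecting periodically with the initial ball is Sonnevend's idea. He also mentions an enclosure by matrix inversion, of the type used by Schweppe [8].

Cohen, Féron and Garoche [3] give a floating-point analysis of another modified method. As we recall it, their remedy shortens the longest axis by a cut with a slab. This requires finding that axis, and such a cut lowers the volume only if the semiaxis exceeds $R\sqrt n$.

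Enclosing an intersection with the help of a gain matrix is familiar in set-membership estimation (cf. [7]), and the cubic polynomial behind Lemma 4 is of the kind used for orthogonalization in [1]. We have not found Lemma 4 itself in the literature.

## 2. The method and its error estimation under Condition B

Let $G$ be the closed unit ball of $\mathbf R^n$, $n\ge2$. Let $f:\mathbf R^n\to\mathbf R$ be convex, be $1$-Lipschitz on $G$, and attain its minimum $f^*$ at a point $x^*\in G$. General $L$ and $R$ are restored in Section 4. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$. We take $0<\varepsilon<1$, since otherwise the origin is $\varepsilon$-optimal.

Norms are Euclidean or spectral, and symmetric matrices are ordered as quadratic forms. For $A>0$ put

$$|y|_A=\|A^{-1/2}y\|,\qquad E(x,A)=\{y:\ |y-x|_A\le1\}.$$

Comparing widths in each direction shows that

$$A\ge r^2I\quad\text{if } E(x,A)\text{ contains a ball of radius } r. \tag{2.1}$$

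For $g\ne0$ define $p=Ag$, $w=\langle p,g\rangle$ and

$$\hat x=x-\frac1{n+1}\,\frac p{\sqrt w},\qquad \hat A=\frac{n^2}{n^2-1}\Big(A-\frac2{n+1}\,\frac{pp^T}{w}\Big). \tag{2.2}$$

**Lemma 1.** *The ellipsoid $E(\hat x,\hat A)$ contains every $y\in E(x,A)$ with $\langle g,y-x\rangle\le0$. Moreover,*

$$\hat A\le \frac{n^2}{n^2-1}A,\qquad \det\hat A\le e^{-1/n}\det A .$$

**Proof.** After an affine change of variables, $x=0$, $A=I$ and $g=-e_1$. Then $\hat x=e_1/(n+1)$, and $\hat A$ is diagonal, with first entry $n^2/(n+1)^2$ and all others $n^2/(n^2-1)$. If $\|y\|\le1$ and $y_1\ge0$, then

$$n^2|y-\hat x|_{\hat A}^2\le((n+1)y_1-1)^2+(n^2-1)(1-y_1^2)=n^2-2(n+1)y_1(1-y_1)\le n^2 .$$

Finally, $-\ln\det\hat A=n\varphi(1/n)$, where $\varphi(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t)$. We have $\varphi(t)\ge t^2$, because $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge2$. □

### The algorithm

As in [10], put

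$$\theta(\sigma)=\Big(\frac{1+\sigma}{1-\sigma}\Big)^2,\qquad s=\frac1{32n^2(n+1)},$$

and fix a threshold $0\le\varepsilon_1\le\varepsilon^2/2$. Start from $x=0$, $A=I$. A **cut** evaluates $f(x)$ and some $g\in\partial f(x)$. It stops the algorithm if the computed value of $w$ is at most $\varepsilon_1$. Otherwise it replaces $(x,A)$ by the computed value of $(\hat x,\theta(s)\hat A)$. The output is the evaluated point with the least value of $f$.

**Rounding assumptions.** Fix $b\ge1$ and let

$$\delta=c\,\Big(\frac{\varepsilon}{bn}\Big)^4, \tag{2.3}$$

where $c>0$ is a sufficiently small absolute constant. Each component of $g$, each stored constant and each operation $+,-,\times,\div$ may have an arbitrary absolute error of at most $\delta$. A square root may have error $\sqrt\delta$. In (2.2) we first form $p$ and $w$, and then the quotients $p_i/\sqrt w$ and $(p_ip_j)/w$. Matrices $A$ are kept symmetric by storing the upper triangle. Values of $f$ are exact, as in [10]; they serve only to select the output.

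**Condition B.** Until an $\varepsilon$-optimal point is evaluated, every stored matrix satisfies $\|A\|\le b^2$.

**Theorem 1.** *Under the rounding assumptions and Condition B, the algorithm evaluates an $\varepsilon$-optimal point within*

$$N=\lfloor 2n(n+1)\ln(2/\varepsilon)\rfloor+1$$

*evaluations.*

What happens after the first $\varepsilon$-optimal point does not matter. In particular, the run may be ended at an overflow.

### The external stabilization

Put $r=\varepsilon/2$. The next lemma says that inflation absorbs small errors, and Lemma 3 says that the errors are small.

**Lemma 2.** *Let $E(\hat x,\hat A)$ contain a ball of radius $r$, and let $0<\sigma\le1/10$. If $A'$ is symmetric and*

$$\|x'-\hat x\|\le\sigma r,\qquad \|A'-\theta(\sigma)\hat A\|\le\sigma r^2, \tag{2.4}$$

*then $E(\hat x,\hat A)\subseteq E(x',A')$ and $0<A'\le(1+6\sigma)\hat A$.*

**Proof.** We have $1+4\sigma\le\theta(\sigma)\le1+5\sigma$, and $\hat A\ge r^2I$ by (2.1). Hence

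$$(1+\sigma)^2\hat A\le(1+3\sigma)\hat A\le A'\le(1+6\sigma)\hat A .$$

If $y\in E(\hat x,\hat A)$, then $|y-x'|_{\hat A}\le1+\sigma$, and so $|y-x'|_{A'}\le1$. □

**Lemma 3.** *Let $r^2I\le A\le b^2I$ and $w>\varepsilon^2$. Then the cut does not stop the algorithm, and its computed result $(x',A')$ satisfies (2.4) with $\sigma=s$.*

**Proof.** A tilde marks a computed value. The constants in $O(\cdot)$ are absolute and do not depend on $c$. Put

$$\eta=b^2n^{3/2}\delta/\varepsilon^2=c\,\varepsilon^2b^{-2}n^{-5/2}.$$

The bounds on $A$ give $\|p\|\le b\sqrt w$ and $\|g\|\le2\sqrt w/\varepsilon$. Since $\|\tilde g-g\|\le\sqrt n\,\delta$, also $\|\tilde g\|\le3\sqrt w/\varepsilon$. A scalar product is computed with error at most $2n\delta$. Therefore

$$\|\tilde p-p\|\le b^2\sqrt n\,\delta+2n^{3/2}\delta\le3\eta\varepsilon^2,$$

$$|\tilde w-w|\le\|\tilde p-p\|\,\|\tilde g\|+\|p\|\,\|\tilde g-g\|+2n\delta\le12\eta w .$$

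In particular $\tilde w>\varepsilon^2/2$, so the algorithm does not stop.

Let $v=p/\sqrt w$ and $u=\tilde p/\sqrt{\tilde w}$, with exact operations. Then $\|v\|\le b$, and the two estimates above give

$$\|u-v\|=O(b\eta),\qquad \|uu^T-vv^T\|=O(b^2\eta).$$

The computed matrix $((\tilde p_i\tilde p_j)/\tilde w)$ differs from $uu^T$ by $O(\delta/\varepsilon^2)$ in each entry, hence by $O(\eta)$ in norm. The computed square root has relative error $O(\sqrt\delta/\varepsilon)$. So the computed vector differs from $u$ by $O(b\sqrt\delta/\varepsilon+\sqrt n\,\delta)$.

Both quantities enter (2.2) with a coefficient $O(1/n)$. The remaining operations add $O(\delta)$ to each entry, and the rounded constants add $O(b^2\delta)$ in norm. Thus

$$\|A'-\theta(s)\hat A\|=O\big(b^2\eta/n+(n+b^2)\delta\big)=O(c\,\varepsilon^2n^{-3}),$$

$$\|x'-\hat x\|=O\big((b\eta+b\sqrt\delta/\varepsilon)/n+(\sqrt n+b^2)\delta\big)=O(\sqrt c\,\varepsilon n^{-3}).$$

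Since $s\ge1/(48n^3)$, this gives (2.4) when $c$ is small. □

**Proof of Theorem 1.** Consider the ball

$$K=(1-r)x^*+rG .$$

It has radius $r$, contains $x^*$ and lies in $G$. Its points are within distance $2r=\varepsilon$ of $x^*$, so they are all $\varepsilon$-optimal.

Suppose that $K\subseteq E(x,A)$, that $\|A\|\le b^2$, and that $x$ is not $\varepsilon$-optimal. By convexity,

$$\varepsilon<f(x)-f^*\le\langle g,x-x^*\rangle\le\sqrt w,\qquad \langle g,y-x\rangle\le f(y)-f(x)<0\quad(y\in K).$$

The first inequality and (2.1) allow us to apply Lemma 3. The second gives $K\subseteq E(\hat x,\hat A)$, by Lemma 1. Lemmas 1 and 2 now show that the new pair satisfies

$$K\subseteq E(x',A'),\qquad \|A'\|\le\frac{n^2(1+6s)}{n^2-1}\|A\|,\qquad \det A'\le e^{-1/(n+1)}\det A. \tag{2.5}$$

For the determinant we used $6ns\le\frac1{n(n+1)}=\frac1n-\frac1{n+1}$.

Initially $K\subseteq G=E(0,I)$. If no $\varepsilon$-optimal point is met in the first $N$ evaluations, then (2.5) applies $N$ times. By (2.1), the resulting matrix satisfies

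$$r^{2n}\le\det A\le e^{-N/(n+1)}.$$

Thus $N\le2n(n+1)\ln(2/\varepsilon)$, a contradiction. □

## 3. The internal stabilization

We now enforce Condition B. The following lemma encloses $G\cap E(x,A)$ in an ellipsoid with a shorter longest axis than the bound $b$, at a small cost in volume.

**Lemma 4.** *Let $0<A\le b^2I$ and $T=I-A/(2b^2)$. Then*

$$G\cap E(x,A)\subseteq E\big(Tx,\ (1+1/b)^2\,TAT\big), \tag{3.1}$$

$$TAT\le A,\qquad \|TAT\|\le\tfrac8{27}b^2. \tag{3.2}$$

**Proof.** The matrix $T$ commutes with $A$, and $\frac12I\le T\le I$. Let $y\in G\cap E(x,A)$. Since $T^{-1}y-y=T^{-1}Ay/(2b^2)$, we have

$$|T^{-1}y-y|_A=\frac{\|T^{-1}A^{1/2}y\|}{2b^2}\le\frac1b .$$

Hence $|y-Tx|_{TAT}=|T^{-1}y-x|_A\le1+1/b$, which is (3.1).

An eigenvalue $2b^2t$ of $A$, where $0<t\le\frac12$, becomes the eigenvalue $2b^2t(1-t)^2$ of $TAT$. Since $t(1-t)^2\le\min(t,4/27)$, we obtain (3.2). □

Let $\tau=1/(6b)$. A **stabilization step** replaces $(x,A)$ by the computed value of $(\hat x,\theta(\tau)\hat A)$, where now

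$$\hat x=Tx,\qquad \hat A=(1+1/b)^2\,TAT. \tag{3.3}$$

It needs no evaluation of $f$. The **stabilized algorithm** is the algorithm of Section 2 with one such step after every $n^2-1$ cuts.

**Theorem 2.** *Let $b\ge25$. Under the rounding assumptions, the stabilized algorithm evaluates an $\varepsilon$-optimal point within*

$$N=\Big\lfloor\frac{2n(n+1)\ln(2/\varepsilon)}{1-6/b}\Big\rfloor+1$$

*evaluations. Until then every stored pair satisfies*

$$(\varepsilon/2)^2I\le A\le b^2I,\qquad \|x\|\le b+1 .$$

*In particular, Condition B holds. The algorithm stores $O(n^2)$ numbers and performs $O(n^2N)$ arithmetical operations.*

**Proof.** Consider a stabilization step with $K\subseteq E(x,A)$ and $\|A\|\le b^2$. Since $x^*\in E(x,A)$, we have $\|x\|\le b+1$.

We first bound the rounding errors, in the Frobenius norm. The matrix $T$ is computed with error $O(n\delta)$, and each of the two matrix products adds $O(n^2\delta)$. Recall that $\|T\|\le1$ and $\|A\|\le b^2$. It follows that $\theta(\tau)\hat A$ and $\hat x$ are both obtained with error

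$$O(b^2n^2\delta)=O(c\,\varepsilon^4b^{-2}n^{-2}).$$

Using only the upper triangle changes this by a factor of at most $\sqrt2$. For small $c$ the error is below $\tau r^2=\varepsilon^2/(24b)$, so (2.4) holds with $\sigma=\tau$.

As $K\subseteq G$, Lemmas 4 and 2 give $K\subseteq E(x',A')$ and $A'\le(1+1/b)^3TAT$. For $b\ge25$ we have $(1+1/b)^3\le9/8$. Therefore

$$K\subseteq E(x',A'),\qquad \|A'\|\le b^2/3,\qquad \det A'\le e^{3n/b}\det A. \tag{3.4}$$

We now argue by induction, as long as no $\varepsilon$-optimal point has been evaluated. Each block of $n^2-1$ cuts begins with $K\subseteq E(x,A)$ and $\|A\|\le b^2/3$; this is true of the first block. By (2.5), within the block the norm grows by a factor of at most

$$\Big(\frac{n^2(1+6s)}{n^2-1}\Big)^{n^2-1}\le\exp\Big(1+\frac{3(n-1)}{16n^2}\Big)\le e^{1+3/64}<3 .$$

Thus $\|A\|\le b^2$ throughout, and (2.5) is valid at every cut of the block. Then (3.4) provides the starting conditions for the next block. This proves the bounds on $A$ and $x$.

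Suppose that the first $N$ evaluations all fail. They are accompanied by at most $N/(n^2-1)$ stabilization steps. Since $n/(n-1)\le2$, formulas (2.1), (2.5) and (3.4) give

$$2n\ln r\le\ln\det A\le-\frac N{n+1}+\frac{3n}b\cdot\frac N{n^2-1}\le-\frac N{n+1}\Big(1-\frac6b\Big).$$

This contradicts the choice of $N$.

Finally, a cut takes $O(n^2)$ operations, and a stabilization step takes $O(n^3)$ operations once in $n^2-1$ cuts. □

## 4. Recovery of the original estimates

First let $L=R=1$. Theorem 2 of [10] uses central cuts, our inflation factor $\theta(s)$, and the threshold $\varepsilon_1=\varepsilon^4(2+b)^{-4}\le\varepsilon^2/2$. It allows errors

$$\varepsilon_0\le k\,\varepsilon^{10}b^{-18}n^{-4}$$

in subgradients, storage and arithmetic. In square roots it allows errors $O(b^4n\varepsilon^{-2}\varepsilon_0)$. For a small absolute constant $k$, these are below $\delta$ and $\sqrt\delta$ respectively, with any fixed constant factor to spare.

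The accuracy in [10] is required only for operands of restricted size, under the assumption $\|g\|\le1$. This causes no difficulty, since then $\|p\|\le b^2$ and $\varepsilon^2<w\le b^2$ at every cut used in our proofs. All numbers are $O(b^4)$, so $O(\log(bn/\varepsilon))$ binary digits suffice.

For general $L$ and $R$, replace $f(x)$ by $f(Rx)/(LR)$ and $\varepsilon$ by $\varepsilon/(LR)$. Each intermediate quantity of the unscaled computation is the corresponding scaled quantity times one of finitely many monomials in $L$ and $R$. Absolute errors therefore change by a factor depending only on $L$ and $R$. The same conclusions follow for all $0<\varepsilon<LR$, with $k=k(L,R)$ and with $\ln(2LR/\varepsilon)$ in the number of steps.

Hence Theorem 1 contains Theorem 2 of [10], with the same number of steps and with $\varepsilon^4b^{-4}n^{-4}$ in place of $\varepsilon^{10}b^{-18}n^{-4}$. Our Theorem 2 removes Condition B. For $b=500$ it multiplies the number of evaluations by less than $1.013$, against $3.105$ in [10]. For $b=25$ the factor is less than $4/3$.
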